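# Ranking All Clusters at Once with Aging Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially absorbing random walk ranks the vertices of a graph by where it stops. We ask whether one setting of its absorption rates can serve every cluster, including clusters nested at different scales. For rates that depend on the vertex, the answer is no. We construct a graph on which every regularizer, under every normalization, misses some well-separated cluster almost entirely. For rates that depend on the age of the walk, the answer is yes. If the walk is absorbed at step $t$ with probability about $\beta/t$, where $0<\beta<1$, one ranking per seed recovers every cluster of every graph with the optimal order of error. For $\beta<1/2$ it also attains the conductance bound known for PageRank tuned to the cluster. We characterize exactly the age-dependent rates that achieve the optimal error.

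## 1 Introduction

Retrieval and local clustering both rank the vertices of a graph from a seed, in the hope that the seed's cluster comes first. Wu et al. [16] placed many such rankings in one family, the partially absorbing random walks (PARWs). The absorption probabilities are $(\Lambda+L)^{-1}\Lambda$, where $L$ is the Laplacian and the diagonal regularizer $\Lambda$ sets an absorption rate at each vertex. They used $\Lambda=\alpha I$ with very small $\alpha$, and observed that retrieval is then insensitive to $\alpha$.

The known worst-case guarantees depend on the scale. Zhu et al. [17] proved that personalized PageRank recovers a cluster of conductance $\Phi$ and internal mixing time $\tau$ with relative error $O(\tau\Phi)$, if the absorption rate is of order $1/\tau$. But a seed usually lies in several nested clusters with very different mixing times. Trying many rates gives many rankings, whereas retrieval needs one. This leads to our question: is there one setting of absorption rates that ranks all clusters correctly?

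We show that no choice of $\Lambda$ does, even one made with full knowledge of the graph. We then let the rate depend on the number of steps taken. One schedule, independent of the graph, achieves the volume and conductance guarantees of [17] for all clusters, under a weaker mixing assumption. Moreover, a schedule has the optimal error if and only if its survival probability decays, on every range of times, between two powers with exponents in $(0,1)$.

Section 2 gives the model and reviews earlier work. Section 3 treats vertex-dependent rates, Section 4 treats age-dependent rates, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Aging Random Walks

Picture a unit of flow spreading from a seed. In a PARW, the fraction deposited at each step depends on where the flow is. Here it will depend on how long the flow has been running. If a fixed fraction of the remaining flow is deposited whenever the elapsed time doubles, every time scale leaves its own layer, and the layers of nested clusters pile up in the right order. We now make this precise.

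### 2.1 Clusters and Rankings on Graphs

Let $\mathcal G=(\mathcal V,W)$ be a finite connected undirected weighted graph, with degrees $d_i=\sum_jw_{ij}$, Laplacian $L=D-W$ and transition matrix $P=D^{-1}W$. We allow loops and assume $w_{ii}\ge d_i/2$. Loops do not change $L$, so they do not affect PARWs. They can also make the graph regular, in which case volume is proportional to cardinality and the families $\Lambda=\alpha I$ and $\Lambda=\alpha D$ coincide.

For a nonempty set $S$ with volume $d(S)\le d(\mathcal V)/2$, put $\Phi(S)=w(S,\bar S)/d(S)$. Let $\pi_S$ be the distribution on $S$ proportional to degree. The norm $\|\cdot\|$ denotes total variation distance.

**Definition 2.1.** For an integer $\tau\ge1$, the *core* of $S$ is
$$\mathcal C=\{i\in S:\|P^\tau(i,\cdot)-\pi_S\|\le 1/4\}.$$
We call $S$ an *$(\epsilon,\tau)$-cluster* if $\tau\Phi(S)\le\epsilon$ and $\pi_S(\mathcal C)\ge1-\epsilon$. It is an *$\epsilon$-cluster* if this holds for some $\tau$.

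Thus most walks mix in $S$ long before they leave it. The usual internal mixing conditions imply this one.

**Proposition 2.1.** *Let $Q$ be a stochastic matrix on $S$ with $Q\ge P$ entrywise on $S\times S$. If $\|Q^\tau(i,\cdot)-\pi_S\|\le3/16$ for all $i\in S$, then $S$ is a $(16\tau\Phi(S),\tau)$-cluster.*

**Ranking Error.** A *score* is a matrix $F$ whose row $f_i$ ranks the vertices from seed $i$. The *level sets* of $f_i$ are the sets $\{j:f_i(j)\ge\theta\}$. Define
$$\operatorname{err}(F,S)=\sum_{i\in S}\pi_S(i)\,\min_{\theta\in\mathbb R}\frac{d(S\,\triangle\,\{f_i\ge\theta\})}{d(S)}.\tag{1}$$
The empty level set has error $1$. Our lower bounds use the following observation. If $U\subseteq S$, $U'\subseteq\bar S$ and $\min_{U'}f_i\ge\max_Uf_i$, then each level set misses $U$ or contains $U'$. The error at seed $i$ is therefore at least
$$\min\{d(U),d(U')\}/d(S).\tag{2}$$

In particular, no score can beat order $\epsilon$ on all $\epsilon$-clusters. Join $s$ to $u,v,z$ with weights $x/2$, and choose loops so that $d_s=d_z=1$ and $d_u=d_v=x$. For small $x$, both $\{s,u\}$ and $\{s,v\}$ are $(3x,3)$-clusters. By (2), every score has error at least $x/(1+x)^2$ on one of them.

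### 2.2 Absorption Probabilities

A *schedule* is a sequence $\alpha_1,\alpha_2,\ldots\in[0,1]$. Just before its $t$-th step, the *aging walk* is absorbed with probability $\alpha_t$, and otherwise it moves according to $P$. Let $T$ be the number of steps taken, which we assume is finite almost surely. Put
$$Z(t)=\mathbb P(T\ge t)=\prod_{u=1}^t(1-\alpha_u),\qquad f_i(j)=\sum_{t\ge0}\mathbb P(T=t)\frac{P^t(i,j)}{d_j}.\tag{3}$$
This score is the absorption probability per unit degree, and it is symmetric in $i$ and $j$.

The constant schedule $\alpha_t=p$ is personalized PageRank, that is, the PARW with $\Lambda=\frac p{1-p}D$. We write $g_{p,i}$ for its score from seed $i$. Our main example instead uses $\Lambda_t=(\beta/t)D$ at step $t$, so that $\alpha_t=\beta/(t+\beta)$.

**Proposition 2.2.** *For $\Lambda_t=(\beta/t)D$ we have $Z(t)\asymp t^{-\beta}$ and, for every $p\in(0,1)$,*
$$f_i=\int_0^1g_{q,i}\,\beta q^{\beta-1}\,dq\ \ge\ \frac{\beta}{1+\beta}\,p^\beta g_{p,i}.\tag{4}$$

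*Proof.* The beta integral gives $Z(t)=\prod_{u\le t}\frac u{u+\beta}=\int_0^1(1-q)^t\beta q^{\beta-1}dq\asymp t^{-\beta}$. So $T$ is a mixture of geometric times, which proves the identity. For the inequality, use $g_{q,i}\ge(q/p)g_{p,i}$ for $q\le p$. ∎

### 2.3 Relations with Earlier Ranking and Clustering Models

**Relations with Local Clustering.** The closest result is that of Zhu et al. [17], which builds on [1]. Let $\tau_\infty$ be the time at which the lazy walk on the subgraph induced by $S$ is within relative error $1/2$ of stationarity, for all pairs of vertices. PageRank with $p\asymp1/\tau_\infty$ then finds, from half of the seeds by volume, a set with error $O(\tau_\infty\Phi)$ and conductance $O(\sqrt{\tau_\infty}\,\Phi)$.

After $3\tau_\infty$ steps the induced walk is within $1/8$ of its stationary law, which is within $2\Phi$ of $\pi_S$. By Proposition 2.1, these sets are $(48\tau_\infty\Phi,3\tau_\infty)$-clusters, so our theorems cover them. Flow-based post-processing can lower the conductance of an individual output set to $O(\Phi)$ [12]. The multiscale methods of [8, 11] vary a parameter and return a family of solutions.

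**Relations with Regularizer Design.** Wu, Li and Chang [15] found that $\alpha I$ and $\alpha D$ succeed under complementary density conditions, and proposed a regularizer that adapts to density. Hitting and commute times are known to degenerate on large graphs [14]. Theorem 3.1 applies to all regularizers at once.

**Relations with Generalized PageRank.** The scores (3) are not new. General and polynomial damping functions appear in [2], and beta-distributed teleportation in [7]. The case $\beta=1$ of (4) is Boldi's TotalRank [4]. Fractional Laplacians are used in [3], and good weights for block models are studied in [9, 10]. Our contribution is the worst-case guarantee over all scales and the characterization of the weights that have it.

## 3 PARWs with Arbitrary Regularizers

Absorption probabilities are often rescaled before ranking, for example by degree. We therefore allow an arbitrary weight on each vertex and consider
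$$F_{ij}=[(\Lambda+L)^{-1}]_{ij}\,\sigma_j,\qquad \Lambda\ge0\text{ diagonal},\quad\Lambda\ne0,\quad\sigma_j>0.\tag{5}$$
Both $\Lambda$ and $\sigma$ may depend on the graph in any way, but they are shared by all seeds.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is a regular weighted graph on which every score of the form (5) satisfies $\operatorname{err}(F,S)\ge1-\epsilon$ for some $\epsilon$-cluster $S$.*

On that cluster, the best threshold is hardly better than returning nothing. The proof sets two requirements against each other. A certain subgraph is ranked correctly only if it absorbs enough. If all copies of this subgraph absorb enough, the walk dies before it can cross a larger cluster, and weak direct edges dominate the ranking. All clusters in the construction mix from every starting vertex under the internal walk.

The obstruction also holds in the small-rate limits studied in [16].

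**Corollary 3.2.** *On the same graph, the conclusion holds for $(\Lambda+L)^{-1}\Lambda$ with any nonzero regularizer, for the pseudo-inverse $L^+$, and for ranking by increasing hitting or commute time.*

## 4 Aging Walks with Graph Conductance

Call a schedule *scale-free* if $Z(t)>0$ for all $t$ and there are $a,b\in(0,1)$ and $K\ge1$ such that
$$K^{-1}(s/t)^b\le\frac{Z(t)}{Z(s)}\le K(s/t)^a\qquad(1\le s\le t).\tag{6}$$
Such a schedule produces a drop at the boundary of every cluster.

**Theorem 4.1.** *Assume (6). There are positive constants $c,\epsilon_0$, and $C_\delta$ for each $\delta\in(0,1]$, depending otherwise only on $a,b,K$, with the following property. Let $S$ be an $(\epsilon,\tau)$-cluster with $\epsilon\le\epsilon_0$ and core $\mathcal C$, and put $\theta=cZ(\tau)/d(S)$. Then*
$$f_i(j)\ge\theta\quad\text{for all }i,j\in\mathcal C,\tag{7}$$
$$\mathbb E_{i\sim\pi_{\mathcal C}}\;d(\{v\notin S:f_i(v)\ge\delta\theta\})\le C_\delta\,\epsilon\,d(S).\tag{8}$$
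*Consequently $\operatorname{err}(F,S)=O(\epsilon)$ for every $\epsilon$-cluster of every graph.*

The scale of the cluster determines the height $\theta$ of the drop, but it plays no role in computing the ranking. Condition (6) is also necessary.

**Theorem 4.2.** *A schedule satisfies $\operatorname{err}(F,S)\le C_0\epsilon$ for some constant $C_0$, all $\epsilon$ and all $\epsilon$-clusters of all graphs if and only if it is scale-free.*

For example, suppose that $\alpha_t<1$ for all $t$ and $t\alpha_t\to\beta$. Then the optimal error is attained exactly when $0<\beta<1$. TotalRank lies at the excluded endpoint $\beta=1$. The proof shows that it has error at least $1/4$ on some $\epsilon$-cluster for every $\epsilon>0$.

### 4.1 Aging Walks with $\Lambda_t=(\beta/t)D$

A set close to $S$ in volume may still have a large boundary. For $\beta<1/2$ we control the boundary as well.

**Theorem 4.3.** *Fix $0<\beta<1/2$. There are constants $C,\epsilon_0>0$ such that every $(\epsilon,\tau)$-cluster $S$ with $\epsilon\le\epsilon_0$ has a subset $\mathcal C'$, with $\pi_S(\mathcal C')\ge1-9\epsilon$, and level sets $U_i$ of $f_i$ satisfying*
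$$\mathbb E_{i\sim\pi_{\mathcal C'}}\,d(U_i\triangle S)\le C\epsilon\,d(S),\qquad \mathbb E_{i\sim\pi_{\mathcal C'}}\,w(U_i,\bar U_i)\le\frac{C\epsilon}{\sqrt\tau}\,d(S).$$

With $\epsilon\asymp\tau\Phi$, these are the bounds $O(\tau\Phi)$ and $O(\sqrt\tau\,\Phi)$ of [17]. One fixed choice, say $\beta=1/3$, attains them at all scales.

The volume guarantee can also be obtained by a local computation.

**Corollary 4.4.** *Consider an unweighted graph with its usual lazy walk. Given only a seed and a budget $B\ge2$, one can compute in time $O(B\log B)$ that seed's row of a score $\tilde F$ with the following property. For an absolute constant $c>0$, every $(\epsilon,\tau)$-cluster with $\tau d(S)\le cB$ has $\operatorname{err}(\tilde F,S)=O(\epsilon)$.*

Up to the logarithm, this is the time that [17] spends on a single cluster of known scale.

## 5 Conclusions

No assignment of absorption rates to vertices serves all clusters in the worst case. Rates inversely proportional to the age of the walk do, and (6) describes exactly how much freedom the schedule has. Two questions remain open. The graph in Theorem 3.1 uses edge weights, and we do not know an unweighted example. We also do not know whether $\beta<1/2$ is necessary in Theorem 4.3.

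## Appendix

Write $\pi=\pi_S$ and $\Phi=\Phi(S)$. Let $h_t(v)$ be the probability that the walk $P$ from $v$ crosses the cut $(S,\bar S)$ within $t$ steps. Under the stationary measure $d$, each step carries mass $w(S,\bar S)$ across the cut in each direction. Hence
$$\sum_{v\in S}d_vh_t(v)\le t\Phi\,d(S),\qquad\sum_{v\notin S}d_vh_t(v)\le t\Phi\,d(S).\tag{9}$$
Also $\pi^\top P^t\le\pi^\top$ on $S$. So for an $(\epsilon,\tau)$-cluster,
$$\sum_i\pi(i)P^t(i,\mathcal V\setminus\mathcal C)\le t\Phi+\epsilon.\tag{10}$$

**Proof of Proposition 2.1.** Both $P^\tau(i,\cdot)$ and $Q^\tau(i,\cdot)$ dominate the law of the walk killed on leaving $S$. Their distance is therefore at most $h_\tau(i)$. By (9) and Markov's inequality, $h_\tau(i)\le1/16$ outside a set of $\pi$-measure at most $16\tau\Phi$. ∎

For a connected set $S$ with $|S|\ge2$, let $\gamma(S)$ be the second smallest Laplacian eigenvalue of its induced subgraph. Put
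$$\epsilon^*(S)=\frac{32\log(3|S|)\,w(S,\bar S)}{|S|\,\gamma(S)}.$$
This quantity does not depend on loops.

**Lemma A.1.** *In a regular graph, such a set with $|S|\le|\mathcal V|/2$ is an $\epsilon^*(S)$-cluster.*

*Proof.* Let $\bar d$ be the degree and $L_S$ the induced Laplacian. The lazy chain $Q=I-L_S/\bar d$ has spectral gap $\gamma=\gamma(S)/\bar d\le1$. Thus $\|Q^t(i,\cdot)-\pi\|\le\frac12\sqrt{|S|}\,e^{-\gamma t}$. Apply Proposition 2.1 with $\tau=\lceil\gamma^{-1}\log(3|S|)\rceil$. ∎

Let $R_{ij}$ denote effective resistance. The next lemma is a version, uniform in $\Lambda$, of Chebotarev's resistance limit for logarithmic forest distances [6].

**Lemma A.2.** *Fix a connected graph, and let $G=(\Lambda+L)^{-1}$ and $\lambda=\operatorname{tr}\Lambda$. As $\lambda\to0^+$, uniformly in $\Lambda$,*
$$\lambda^{-1}\,(2\log G_{ij}-\log G_{ii}-\log G_{jj})=-R_{ij}+O(\lambda).$$

*Proof.* The vector $\Lambda Ge_j$ is a probability vector, since $G\ge0$ and $\mathbf 1^\top\Lambda G=\mathbf 1^\top$. From $LGe_j=e_j-\Lambda Ge_j$, the entries of $Ge_j$ differ by $O(1)$. Their $\Lambda$-weighted mean is $1/\lambda$, so $G_{ij}=1/\lambda+O(1)$.

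It follows that $u=G(e_i-e_j)$ is $O(1)$ and satisfies $Lu=e_i-e_j+O(\lambda)$. Hence $G_{ii}+G_{jj}-2G_{ij}=u_i-u_j=R_{ij}+O(\lambda)$. Now use $\log(\lambda G_{ij})=\lambda G_{ij}-1+O(\lambda^2)$. ∎

**Lemma A.3.** *For each $\epsilon\in(0,1)$ there are $\delta>0$ and a connected rooted graph $\mathcal H$, with edge weights at least $1$, such that the following holds. Every score (5) on $\mathcal H$ with $\operatorname{tr}\Lambda\le2\delta$ has error at least $1-\epsilon$, measured by cardinality, on some set $S$ that avoids the root and has $\epsilon^*(S)\le\epsilon$.*

*Proof.* We build $\mathcal H$ in three stages.

- An *arm* consists of a clique on $q\ge2$ vertices and a star on $q^2$ vertices. The center of the star is joined to the whole clique.
- A *fan* consists of $N$ arms and a hub joined to all their clique vertices. It has $s=1+N(q+q^2)$ vertices, and all its edges have weight $1$.
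- The graph $\mathcal H$ consists of $s+1$ fans and a root, joined to each hub with weight $4q^2$.

A clique has $\epsilon^*=64\log(3q)/q$. In a fan, each vertex is within three edges of the hub $o$ through its own arm. Cauchy–Schwarz gives $\sum_i(x_i-x_o)^2\le3(q+q^2)\,x^\top L_{\rm fan}x$, so a fan has $\epsilon^*=O(q^4\log s/s)$. Choose $q$, and then $N$, so that both values are at most $\epsilon$, $1/q\le\epsilon$, and $(N-1)(q^2-q)/s\ge1-\epsilon$.

Put $\eta=1/(8q^2)$. By Lemma A.2, if $\delta$ is small, each row of $F$ ranks vertices in the same order as
$$\xi_j-R_{ij}+e_{ij},\qquad |e_{ij}|\le\eta,\tag{11}$$
where $\xi_j=(\log G_{jj}+2\log\sigma_j)/\lambda$. For $j$ in the fan with hub $o$, put $\kappa_j=\xi_j-R_{oj}$.

If some clique has error at least $1-1/q$, we are done. Otherwise each clique has a seed $y$ with a level set that contains at least two vertices of the clique and fewer than $q$ others. So some clique vertex $x\ne y$ is ranked above at least $q^2-q$ vertices $v$ of the attached star. Call these vertices *demoted*.

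Send a unit current from $y$ to $o$, with potential $\varphi$. For each clique vertex $x'\ne y$, the vector $e_y-e_{x'}$ is a Laplacian eigenvector with eigenvalue $q+2$. Hence $\varphi_y-\varphi_{x'}=1/(q+2)$. On the star, $\varphi$ equals its mean over the clique. Therefore
$$R_{yx}+R_{ov}-R_{yv}-R_{ox}=2(\varphi_v-\varphi_x)=\frac2{q(q+2)}\ge8\eta.$$
Together with (11), this gives $\kappa_x\ge\kappa_v+6\eta$.

Let $S$ be a fan whose maximum of $\kappa$ is smallest. Pick a maximizer $j$ in each of the other $s$ fans. Then $\kappa_j\ge\kappa_v+6\eta$ for every demoted $v\in S$. Let $i\in S$ lie outside the arm of $v$, and let $o'$ be the hub of $j$. Resistances add across cut vertices, so
$$R_{iv}=R_{io}+R_{ov},\qquad R_{ij}=R_{io}+4\eta+R_{o'j}.$$
By (11), $F_{ij}\ge F_{iv}$. Now (2) gives error at least $(N-1)(q^2-q)/s$ from every seed in $S$. ∎

**Proof of Theorem 3.1.** Fix $\mathcal H$ and $\delta$ from Lemma A.3. Implied constants may depend on them. Let $\ell$ be large, and put $n=\ell(|\mathcal H|+1)+1$ and $\omega=\ell^{-5}$.

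The *skeleton* consists of $n$ paths, each with $\ell$ vertices and unit weights. Every two vertices in different paths are joined by a *cross edge* of weight $\omega$. Join each skeleton vertex, with weight $\delta$, to the root of its own copy of $\mathcal H$. Finally add loops to make the graph regular and lazy.

A skeleton vertex together with its copy is a *block*. The blocks along one path form a *strand*. A strand $S$ has $|S|=n-1$ and $w(S,\bar S)/|S|=\ell^{-3}$. Its internal resistances are $O(\ell)$, so $1/\gamma(S)=O(\ell^2)$. Thus $\epsilon^*(S)=O(\log\ell/\ell)\le\epsilon$. Fix a score (5), and write $G=(\Lambda+L)^{-1}$.

*Case 1: $\Lambda$ has trace at most $\delta$ on some copy of $\mathcal H$.* Take the Schur complement of $\Lambda+L$ onto this copy. The rest of the graph is attached by one edge of weight $\delta$, so it only adds a number in $[0,\delta]$ to the regularizer at the root. The restriction of $F$ to the copy is therefore a score (5) with trace at most $2\delta$. The new regularizer is nonzero because the Schur complement is nonsingular. Vertices outside the copy can only increase the error, so Lemmas A.3 and A.1 finish this case.

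*Case 2: $\Lambda$ has trace greater than $\delta$ on every copy.* View each $\lambda_k$ as a conductance to ground. Each copy contains a vertex with $\lambda_k\ge\delta/|\mathcal H|$. Eliminating the copies therefore leaves a regularizer on the skeleton whose entries are at least
$$\mu=(1/\delta+|\mathcal H|+|\mathcal H|/\delta)^{-1}\le1.$$
Write the resulting matrix as $\Delta-W_1-W_2$, where $\Delta$ is diagonal and $W_1,W_2$ hold the path edges and cross edges.

For distinct skeleton vertices put $\Gamma_{uv}=\Delta_uG_{uv}\Delta_v$. By the Neumann series, $\Gamma_{uv}$ is a sum over walks from $u$ to $v$. Each walk contributes the product of its edge weights divided by the product of $\Delta$ over its interior vertices. In particular, $\Gamma_{uv}\ge\omega$ for vertices in different paths.

Now let $u,v$ lie in the same path. Replacing each $\Delta_k$ by $\mu$ plus the path degree of $k$ can only increase the sum. The new diagonal entries are at most $3$. Let $G_1=(\mu I+L_1)^{-1}$, where $L_1$ is the Laplacian of $W_1$. No walk from $u$ to $v$ uses exactly one cross edge, so
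$$\Gamma_{uv}\le9\Big[G_1+\sum_{k\ge2}(G_1W_2)^kG_1\Big]_{uv}.$$
The symmetric stochastic matrix $\mu G_1$ gives the absorption probabilities of a PARW that survives each step with probability at most $2/(2+\mu)$. Also $W_2\le\omega\mathbf 1\mathbf 1^\top$. With $\zeta=\omega n\ell/\mu=O(\ell^{-3})$, we obtain
$$\Gamma_{uv}\le\frac9\mu\Big(\frac2{2+\mu}\Big)^{|u-v|}+\frac{9\omega}{\mu^2}\,\frac\zeta{1-\zeta}.$$
For large $\ell$, this is at most $\omega$ whenever the path distance $|u-v|$ is at least $\sqrt\ell$.

For $i$ in the block of $u$, let $r_i>0$ be the probability that the PARW from $i$ reaches $u$ before absorption. For $j$ in the block of $v\ne u$, the strong Markov property and symmetry give $G_{ij}=r_iG_{uv}r_j$. Hence
$$F_{ij}=\frac{r_i}{\Delta_u}\,\Gamma_{uv}\,\kappa_j,\qquad\text{where }\kappa_j=\frac{r_j\sigma_j}{\Delta_v}.$$
Let $S$ be a strand whose maximum of $\kappa$ is smallest. Pick a maximizer in each of the other $|S|$ strands. From any seed in $S$, these vertices score at least as high as all vertices of $S$ whose blocks are at distance at least $\sqrt\ell$ from the seed's block. By (2), $\operatorname{err}(F,S)\ge1-3/\sqrt\ell\ge1-\epsilon$. The choice of $\ell$ did not depend on $\Lambda$ or $\sigma$. ∎

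**Proof of Corollary 3.2.** Strictly increasing transformations of rows preserve the error. If $F^{(k)}\to F$, every level set of a row of $F$ is eventually a level set of that row of $F^{(k)}$. So for large $k$, $\operatorname{err}(F,S)\ge\operatorname{err}(F^{(k)},S)$ for all $S$, and the conclusion of Theorem 3.1 passes to limits.

This covers $\sigma_j=\lambda_j\ge0$ and $L^+=\lim_{\alpha\to0}[(\alpha I+L)^{-1}-\mathbf 1\mathbf 1^\top/(\alpha|\mathcal V|)]$. By Lemma A.2, it covers $\xi_j-R_{ij}$ for any $\xi$. Commute times are proportional to $R_{ij}$. The hitting time from $i$ to $j$ is $\frac12\sum_kd_k(R_{ij}+R_{jk}-R_{ik})$ by [13], so it is covered too. ∎

In the next two lemmas, $S$ is an $(\epsilon,\tau)$-cluster with $\epsilon\le1/2$.

**Lemma A.4.** *For $i,j\in\mathcal C$ and $s\ge0$, we have $P^{2\tau+s}(i,j)\ge(\frac12-s\Phi)\,\pi(j)$.*

*Proof.* For $k\in S$ put $x_k=\min\{1,P^\tau(i,k)/\pi(k)\}$, and define $y_k$ likewise from $j$. Both have $\pi$-mean at least $3/4$. By reversibility, (9), and the inequality $xy\ge1-(1-x)-(1-y)$,
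$$\frac{P^{2\tau+s}(i,j)}{\pi(j)}\ge\sum_{k,l\in S}\pi(k)P^s(k,l)\,x_ky_l\ge1-s\Phi-\frac14-\frac14.\qquad∎$$

**Lemma A.5.** *There are nonnegative matrices $J_t$ on $\mathcal C\times\bar S$ such that*
$$P^t(i,v)\le\frac{2d_v}{d(S)}h_t(v)+J_t(i,v),\qquad \pi_{\mathcal C}^\top J_t\mathbf 1\le24\,\epsilon\min\{1,t/\tau\}.$$

*Proof.* We use Doeblin's splitting. By Lemma A.4, the restriction of $P^{2\tau}$ to $\mathcal C\times\mathcal C$ equals $\frac14\mathbf 1\pi_{\mathcal C}^\top+N$ with $N\ge0$. Moreover $N\mathbf 1\le\frac34\mathbf 1$ and $\pi_{\mathcal C}^\top N\le\frac34\pi_{\mathcal C}^\top$.

Let $Y_t$ be the restriction of $P^t$ to $\mathcal C\times\bar S$. For $t<2\tau$ put $E_t=Y_t$. For $t\ge2\tau$ write
$$Y_t=(\tfrac14\mathbf 1\pi_{\mathcal C}^\top+N)\,Y_{t-2\tau}+E_t,$$
where $E_t$ counts the paths that are outside $\mathcal C$ at time $2\tau$. Since $\pi_{\mathcal C}\le2\pi$, (9) and (10) give $\pi_{\mathcal C}^\top E_t\mathbf 1\le6\epsilon\min\{1,t/\tau\}$. Iterating the recursion gives
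$$Y_t=\sum_{k:\,2(k+1)\tau\le t}\tfrac14N^k\mathbf 1\,\pi_{\mathcal C}^\top Y_{t-2(k+1)\tau}+\sum_{k:\,2k\tau\le t}N^kE_{t-2k\tau}.$$
Let $J_t$ be the second sum. For $s\le t$, reversibility gives
$$(\pi_{\mathcal C}^\top Y_s)(v)=\frac{d_vP^s(v,\mathcal C)}{d(\mathcal C)}\le\frac{2d_vh_t(v)}{d(S)}.$$
Both claims follow from $\sum_k(3/4)^k=4$. ∎

**Proof of Theorem 4.1.** Choose an integer $r_0\ge2$ with $K(2/r_0)^a\le1/2$, and let $\epsilon_0=1/(4r_0)$. By (6),
$$\mathbb P(2\tau\le T<r_0\tau)\ge Z(2\tau)/2\ge Z(\tau)/(4K).$$
Lemma A.4 now gives (7) with $c=1/(16K)$.

For $i\in\mathcal C$ and $v\notin S$, Lemma A.5 gives
$$f_i(v)\le\frac{2Z(r\tau)}{d(S)}+\rho_i(v),\qquad \rho_i(v)=\frac2{d(S)}\sum_{t<r\tau}\mathbb P(T=t)h_t(v)+\sum_t\mathbb P(T=t)\frac{J_t(i,v)}{d_v}.$$
By (6), we can choose an integer $r=r(\delta,a,K)\geq 1$ so that the first term is at most $\delta\theta/2$. Also by (6),
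$$\mathbb E[T\wedge\tau]=\sum_{u=1}^\tau Z(u)\le\frac{K\tau Z(\tau)}{1-b}.$$
Hence (9) and Lemma A.5 give
$$\mathbb E_{i\sim\pi_{\mathcal C}}\sum_{v\notin S}d_v\rho_i(v)\le(2r+24)\frac\epsilon\tau\,\mathbb E[T\wedge\tau]\le\frac{(2r+24)K}{1-b}\,\epsilon Z(\tau).$$
Markov's inequality at level $\delta\theta/2$ proves (8).

For the last claim, threshold at $\theta$. Seeds outside the core and vertices of $S$ outside the core each contribute at most $\epsilon$ to (1). When $\epsilon>\epsilon_0$, use $\operatorname{err}\le1$. ∎

**Proof of Theorem 4.2.** Sufficiency is Theorem 4.1. For necessity, put $m(t)=\mathbb E[T\wedge t]$ and $\psi(p)=1-\mathbb E(1-p)^T$. The function $\psi$ is nondecreasing, and
$$\tfrac12\,\mathbb E\min\{1,pT\}\le\psi(p)\le\mathbb E\min\{1,pT\}.\tag{12}$$

*The lower bound in (6).* Fix $t\ge1$. Let $S$ be a cubic graph on $n=2^{t+3}$ vertices with spectral gap at least an absolute constant. Such graphs exist by [5] and Cheeger's inequality. Put $\phi=\epsilon_1/t$, where $\epsilon_1\le1/16$. Join a new vertex $z$ to every vertex of $S$ with weight $8\phi$. Choose loops so that $d_i=8$ on $S$ and $d_z=d(S)$.

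Then $\Phi(S)=\phi$, and the walk with exits from $S$ suppressed mixes in $O(t)$ steps. By Proposition 2.1, $S$ is an $O(\epsilon_1)$-cluster. Fix $\epsilon_1$, independently of $t$, so small that the assumed error is below $1/4$.

At each step the walk switches between $S$ and $z$ with probability $\phi$. For any seed $i\in S$, (12) therefore gives
$$f_i(z)=\frac{\psi(2\phi)}{2d(S)}\ge\frac{\phi\,m(t)}{2d(S)}.$$
At least $n/2$ vertices have distance at least $t$ from $i$ in the cubic graph. Reaching one of them in fewer than $t$ steps requires two switches. Their total absorption probability is thus at most
$$Z(t)+\mathbb E[(\phi T)^2;\,T<t]\le Z(t)+\phi\,m(t)/16.$$
So at least $n/4$ of them have score at most $(4Z(t)+\phi m(t)/4)/d(S)$. If $\phi m(t)\ge16Z(t)$, then (2) gives error at least $1/4$ from every seed, a contradiction. Hence $Z(t)>0$ and, with $C=16/\epsilon_1$,
$$tZ(t)\le m(t)\le CtZ(t)\qquad(t\ge1).\tag{13}$$
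Now $m(u)-m(u-1)=Z(u)\ge m(u)/(Cu)$, so $m(u)\ge e^{1/(Cu)}m(u-1)$. This yields $m(t)/m(s)\ge\frac12(t/s)^{1/C}$. By (13), $Z(t)/Z(s)\ge(2C)^{-1}(s/t)^{1-1/C}$.

*The upper bound in (6).* Fix $y\ge\max\{4,32C_0\}$ and $p\in(0,1/4]$. Take four vertices $s,u,v,z$ with edges
$$w_{su}=xp,\qquad w_{uz}=w_{sv}=xp/y,$$
and loops such that $d_s=d_z=1$ and $d_u=d_v=x$. Let $S=\{s,u\}$ and $\tau=\lceil3/p\rceil$.

As $x\to0$, the vertices $s$ and $z$ become absorbing and $\pi_S$ concentrates on $s$. The limit of $P^\tau(u,s)$ is at least $\frac y{y+1}(1-e^{-3})>\frac34$. So $S$ is an $(8x/y,\tau)$-cluster for small $x$. If $f_s(v)\ge f_s(u)$, its error would be at least $x/(1+x)^2>8C_0x/y$. Therefore $f_s(v)<f_s(u)$.

By reversibility, $f_s(j)=\sum_t\mathbb P(T=t)P^t(j,s)$. Letting $x\to0$, dominated convergence gives
$$\psi(p/y)\le\frac y{y+1}\,\psi(p+p/y).$$
Thus, for arguments at most $1/4$, dividing the argument by $y+1$ multiplies $\psi$ by at most $y/(y+1)$. Iteration and monotonicity give $\psi(p)\le C'(p/p')^a\psi(p')$ for $0<p\le p'\le1$, where $a=\log(1+1/y)/\log(1+y)$. By (12) and (13), $\psi(1/t)\asymp Z(t)$. This proves the upper bound. ∎

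**Proof of Theorem 4.3.** Scale the weights so that $d(S)=1$, and take $\epsilon_0\le1/20$ small enough for Theorem 4.1. Constants depend only on $\beta$.

*Step 1: a cutoff function.* Let $h(j)$ be the probability that the walk from $j$ is outside $\mathcal C$ at an independent geometric time on $\{0,1,\ldots\}$ with mean $\tau$. Then $Lh=D(\chi_{\mathcal V\setminus\mathcal C}-h)/\tau$. By (10), $\sum_{j\in\mathcal C}d_jh(j)\le2\epsilon$. The entries of $Lh$ sum to zero and are negative only on $\mathcal C$, so $\|Lh\|_1\le4\epsilon/\tau$.

Put $\eta=(4h-1)_+$. Convexity gives $L\eta\le4(Lh)_+$, and the entries of $L\eta$ also sum to zero. Hence
$$\|L\eta\|_1\le16\epsilon/\tau.\tag{14}$$
Let $\mathcal C'=\{i\in\mathcal C:\eta(i)=0\}$. By Markov's inequality, $d(\mathcal C')\ge1-9\epsilon$ and $d(\{j\in S:h(j)>1/2\})\le5\epsilon$. From now on, $\mathbb E$ averages over $i\sim\pi_{\mathcal C'}$.

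Suppose $h(j)\le1/2$. The geometric time is at least $4\tau$ with probability at most $1/4$, so $P^s(j,\mathcal C)\ge1/4$ for some $s<4\tau$. Reversibility and Lemma A.4 give $P^t(i,j)/d_j\ge1/16$ for $i\in\mathcal C$ and $6\tau\le t\le7\tau$. Thus
$$f_i(j)\ge\vartheta:=\mathbb P(6\tau\le T\le7\tau)/16\asymp\tau^{-\beta}.$$
Together with (8), this proves the volume bound for any choice of thresholds in $(\vartheta/2,\vartheta]$.

Let $\mathcal A_i$ be the set of ordered pairs $(u,v)$ with $f_i(u)<\vartheta$ and $f_i(v)>\vartheta/2$. Each such pair has $h(u)>1/2$, so $\eta(u)\ge1$. Pairs with $u\in S$ have total weight at most $5\epsilon$. Pairs with $v\notin S$ are controlled by (8). The remaining pairs cross the cut of $S$. Therefore
$$\mathbb E\,w(\mathcal A_i)\le C\epsilon.\tag{15}$$

*Step 2: one PageRank vector.* Fix $p\in(0,1)$ and write $g=g_{p,i}$. It satisfies $(1-p)Lg=p(e_i-Dg)$. By reversibility, $\mathbb E g_u\le1/d(\mathcal C')\le2$.

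Let $\Psi$ be convex and differentiable on $[0,\infty)$, with $\Psi(0)=0$ and $0\le\Psi'\le1$. Put $B(x,y)=\Psi(y)-\Psi(x)-\Psi'(x)(y-x)\ge0$. Since $\eta(i)=0$,
$$\sum_{u,v}\eta_uw_{uv}B(g_u,g_v)+\frac p{1-p}\sum_u\eta_ud_ug_u\Psi'(g_u)=-\langle L\eta,\Psi(g)\rangle.\tag{16}$$
Both terms on the left are nonnegative. By (14), the right side has mean at most $32\epsilon/\tau$. Taking $\Psi(x)=x$ gives
$$\mathbb E\sum_{(u,v)\in\mathcal A_i}w_{uv}g_u\le\frac{32\epsilon}{p\tau}.$$
By (4), pairs in $\mathcal A_i$ also satisfy $g_u\le M:=C_1(p\tau)^{-\beta}$, for a constant $C_1\ge1$. With $m=\min\{M,1/(p\tau)\}$, these two bounds and (15) give
$$\mathbb E\sum_{\mathcal A_i}w_{uv}(g_u+m)\le C\epsilon m.\tag{17}$$

Now let $\ell=\log(1+2M/m)$ and choose $\Psi'(x)=\min\{1,\log(1+x/m)/\ell\}$. We claim that for $0\le x\le M$, $y\ge0$ and $0<\kappa\le1$,
$$(y-x)_+\le\kappa(x+m)+\frac{6\ell}\kappa B(x,y).\tag{18}$$
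We may assume $y-x>\kappa(x+m)$. Put $z=x+\kappa(x+m)/2\le2M$. Then
$$B(x,y)\ge(y-z)\big(\Psi'(z)-\Psi'(x)\big)\ge\frac{y-x}2\cdot\frac{\log(1+\kappa/2)}\ell\ge\frac{\kappa(y-x)}{6\ell},$$
which proves the claim. Since $m\tau\ge1$, we may take $\kappa=(m\tau)^{-1/2}$. Combining (16), (17) and (18),
$$\mathbb E\sum_{\mathcal A_i}w_{uv}(g_v-g_u)_+\le\frac{C\epsilon}{\sqrt\tau}\,\ell\sqrt m.\tag{19}$$

*Step 3: summing over scales.* Put $x=p\tau$. Then $\ell\sqrt m\le Cx^{-\beta/2}$ for $x\le1$, and $\ell\sqrt m\le Cx^{-1/2}(1+\log x)$ for $x\ge1$. Because $0<\beta<1/2$,
$$\int_0^1\ell\sqrt m\;\beta p^{\beta-1}dp\le C\tau^{-\beta}\Big(\int_0^1x^{\beta/2-1}dx+\int_1^\infty x^{\beta-3/2}(1+\log x)\,dx\Big)\le C\vartheta.$$
By the coarea formula, (4) and (19),
$$\mathbb E\int_{\vartheta/2}^{\vartheta}w(\{f_i\ge s\},\{f_i<s\})\,ds\le\mathbb E\sum_{\mathcal A_i}w_{uv}\big(f_i(v)-f_i(u)\big)_+\le\frac{C\epsilon\vartheta}{\sqrt\tau}.$$
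Take $U_i$ to be the level set of smallest cut with threshold in $(\vartheta/2,\vartheta]$. ∎

**Proof of Corollary 4.4.** The push algorithm of [1] computes a sparse nonnegative vector $\tilde g_{p,i}$ with $g_{p,i}-\xi\le\tilde g_{p,i}\le g_{p,i}$ in time $O(1/(p\xi))$. Run it with $\xi=1/(pB)$ for every $p\in\{1/2,1/4,\ldots\}$ with $p\ge1/B$. Output $\tilde f_i=\max_p\sqrt p\,\tilde g_{p,i}$. This takes time $O(B\log B)$.

Let $f_i$ be the aging score with $\beta=1/2$. By (4), $\tilde f_i\le3f_i$. Consider a cluster with $\epsilon$ small and $\tau d(S)\le cB$. For small $c$, one of the runs has $1/(4\tau)<p\le1/(2\tau)$. Lemma A.4, applied at the times in $[2\tau,3\tau)$, gives $g_{p,i}(j)\ge c_0/d(S)$ for $i,j\in\mathcal C$, with $c_0>0$ absolute.

If $c\le c_0/8$, then $\xi\le c_0/(2d(S))$. Hence $\tilde f_i(j)\ge c_0/(4\sqrt\tau\,d(S))$ for $i,j\in\mathcal C$. By (8) and $\tilde f_i\le3f_i$, the expected volume outside $S$ that reaches this level is $O(\epsilon\,d(S))$. Conclude as in Theorem 4.1. ∎

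## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, pages 475–486, 2006.

[2] R. Baeza-Yates, P. Boldi, and C. Castillo. Generic damping functions for propagating importance in link-based ranking. *Internet Mathematics*, 3(4):445–478, 2006.

[3] E. Bautista, P. Abry, and P. Gonçalves. $L^\gamma$-PageRank for semi-supervised learning. *Applied Network Science*, 4:57, 2019.

[4] P. Boldi. TotalRank: Ranking without damping. In *WWW (posters)*, 2005.

[5] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.

[6] P. Chebotarev. A class of graph-geodetic distances generalizing the shortest-path and the resistance distances. *Discrete Applied Mathematics*, 159(5):295–302, 2011.

[7] P. Constantine and D. Gleich. Random alpha PageRank. *Internet Mathematics*, 6(2):189–236, 2009.

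[8] D. Gleich and K. Kloster. Seeded PageRank solution paths. arXiv:1503.00322, 2015.

[9] I. Kloumann, J. Ugander, and J. Kleinberg. Block models and personalized PageRank. *PNAS*, 114(1):33–38, 2017.

[10] P. Li, E. Chien, and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. In *NeurIPS*, 2019.

[11] J. Murphy and S. Polk. A multiscale environment for learning by diffusion. arXiv:2102.00500, 2021.

[12] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In *SODA*, 2014.

[13] P. Tetali. Random walks and the effective resistance of networks. *Journal of Theoretical Probability*, 4:101–109, 1991.

[14] U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266, 2010.

[15] X.-M. Wu, Z. Li, and S.-F. Chang. New insights into Laplacian similarity search. In *CVPR*, pages 1949–1957, 2015.

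[16] X.-M. Wu, Z. Li, A. M.-C. So, J. Wright, and S.-F. Chang. Learning with partially absorbing random walks. In *NIPS*, pages 3077–3085, 2012.

[17] Z. A. Zhu, S. Lattanzi, and V. Mirrokni. A local algorithm for finding well-connected clusters. In *ICML*, 2013. Full version: Local graph clustering beyond Cheeger's inequality, arXiv:1304.8132.
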